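\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}_\succeq^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\title{A cube-root law for the minimum-norm solution of the non-symmetric semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $X,B\in\R^{n\times m}$, the non-symmetric positive semidefinite Procrustes (NSPSDP) problem asks to minimize $\|AX-B\|_F$ subject to $A+A^\top\succeq0$. Gillis and Sicilia proved that a minimizer always exists, and described the one of least Frobenius norm. We determine how this solution depends on the data. Under perturbations that preserve the rank of $X$, it is H\"older continuous with exponent $1/3$ and with a constant independent of the dimensions. The exponent is optimal, and it is specific to the minimum-norm solution: the solution closest to the identity admits no such bound with an exponent above $1/4$. At any given data the optimal local exponent is either $1$ or $1/3$, and we give a criterion that decides between the two. Finally, if the squared norm may exceed its minimum by a factor $1+\theta$, a solution can be chosen in a Lipschitz way, and for fixed rank the best Lipschitz constant has order $1/\theta$. The proofs rest on a dual formula that expresses the free diagonal block of the solution as a matrix cube root.
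\end{abstract}

\section{Introduction}

Let $\NN=\{A\in\R^{n\times n}:A+A^\top\succeq0\}$. The NSPSDP problem with data $X,B\in\R^{n\times m}$ is
\begin{equation}\tag{$\mathcal{NP}$}\label{NP}
 \min_{A\in\NN}\|AX-B\|^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Frobenius norm, $\ip{\cdot}{\cdot}$ its inner product, and $\|\cdot\|_2$ the spectral norm. Krislock et al.~\cite{KLVPS} used \eqref{NP} to identify the compliance of a passive object from measured forces and displacements. Baghel, Gillis and Sharma~\cite{BGS} reduced it to a problem of order $r=\rank(X)$. Gillis and Sicilia~\cite{GSi} showed that the minimum is always attained. When $r<n$ there are infinitely many solutions, and they characterized and computed the unique one of least norm, which we denote by $A_\star(X,B)$.

Without the constraint, the minimum-norm solution is $BX^\dagger$. It is linear in $B$ and locally Lipschitz in $X$ as long as the rank does not change~\cite{Wedin}. Since the data of \eqref{NP} are measurements, one would like an analogous result:
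\begin{center}
\emph{how far can $A_\star(X,B)$ move when $X$ and $B$ are perturbed?}
\end{center}
For $r=n$ the problem is strongly convex and the dependence is locally Lipschitz. For $r<n$ even continuity is not evident, because the formula in~\cite{GSi} inverts the nonzero eigenvalues of a matrix whose rank varies with $B$. In the symmetric version of the problem, the same feature makes the minimum-norm solution unbounded on bounded sets of data, as the formula of~\cite{GSh} shows.

The perturbation bound in~\cite[Theorem 4.1]{GSi} concerns the optimal value, and we know of none for the solution when $r<n$. The closest general results are the error bounds for linear matrix inequalities of Sturm~\cite{Sturm}, whose constants are studied by Nishijima, Li and Louren\c{c}o~\cite{NLL}, and the square-root continuity of a projection with respect to the convex set~\cite{AW}. In our setting this route loses a square root twice, once for the solution set and once for its point of least norm, and leads to the exponent $1/4$. Arguments based on Lagrange multipliers meet another obstacle: for a projection onto a spectrahedron with no strictly feasible point, a multiplier need not exist; see Im et al.~\cite{IJTW}.

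\subsection{Contributions and outline of the paper}

Our main result (Theorem~\ref{thm:data}) is the following. If $X$ and $X'$ have the same rank, their nonzero singular values are at least $\sigma$, and $\|B\|,\|B'\|\le\beta$, then
\[
 \|A_\star(X,B)-A_\star(X',B')\|\le 8\,\frac{\beta}{\sigma}
 \left(\frac{\|X-X'\|_2}{\sigma}+\frac{\|B-B'\|}{\beta}\right)^{1/3}.
\]
The exponent cannot be improved, even for $n=2$.

Section~\ref{sec:overview} recalls what we need from~\cite{GSi} and from matrix analysis. Section~\ref{sec:formula} derives the cube-root formula. Section~\ref{sec:global} proves the bound above, and shows that it fails for the solution closest to the identity. Section~\ref{sec:local} computes the term of order $1/3$ (Theorem~\ref{thm:expansion}) and characterizes the data at which it occurs (Theorem~\ref{thm:dichotomy}). Section~\ref{sec:stable} determines how much stability can be gained by relaxing the minimality of the norm (Theorem~\ref{thm:tradeoff}).

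\section{An overview of the minimum-norm solution}\label{sec:overview}

We assume $r\ge1$. A block column $C\in\R^{n\times r}$ is called \emph{admissible} if
\[
 C=\begin{pmatrix}A_{11}\\ Z\end{pmatrix},\qquad A_{11}\in\R^{r\times r},\qquad H:=\tfrac12(A_{11}+A_{11}^\top)\succeq0 .
\]
For a second column $C'$ we write $A_{11}'$, $Z'$, $H'$. A \emph{completion} of $C$ is a matrix in $\NN$ whose first $r$ columns are $C$. For $H\succeq0$, consider the closed convex set
\[
 \K(H)=\left\{(Y,N): N=N^\top,\ \begin{pmatrix}H&\frac12Y^\top\\ \frac12Y&N\end{pmatrix}\succeq0\right\},
\]
with the norm $\|(Y,N)\|^2=\|Y\|^2+\|N\|^2$. It contains $(2TH,THT^\top)$ for every $T\in\R^{(n-r)\times r}$, and in particular $(0,0)$.

\begin{thm}[{\cite[Theorems 3.1 and 3.4]{GSi}, restated}]\label{thm:GS}
Let $U=(U_1\ U_2)$ be orthogonal with $\ran(U_1)=\ran(X)$, and let $X_1=U_1^\top X$. There is a unique admissible $C$ that minimizes $\|CX_1-U^\top B\|$. The solutions of \eqref{NP} are the matrices $U\hat AU^\top$ with $\hat A$ a completion of $C$. The completion of least norm is
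\begin{equation}\label{eq:Phi}
 \Phi(C)=\begin{pmatrix}A_{11}&(Y-Z)^\top\\ Z&N\end{pmatrix},
\end{equation}
where $(Y,N)$ is the projection of $(Z,0)$ onto $\K(H)$. Hence $A_\star(X,B)=U\Phi(C)U^\top$.
\end{thm}

In~\cite{GSi} the matrix $U$ comes from an SVD of $X$, and $N$ is eliminated through $N=\frac14YH^\dagger Y^\top$. The choice of $U$ is immaterial, since $\|U\hat AU^\top X-B\|=\|CX_1-U^\top B\|$ for every completion $\hat A$ of $C$. Comparing with $(Y,N)=(0,0)$ gives $\|\Phi(C)\|\le\sqrt2\|C\|$.

If $x$ is the projection of $z$ onto a closed convex set, then every $w$ in the set satisfies
\begin{equation}\label{eq:proj}
 \ip{x-z}{w-x}\ge0,\qquad\text{that is,}\qquad \|w-x\|^2\le\|w-z\|^2-\|x-z\|^2 .
\end{equation}
This property characterizes $x$, and both $z\mapsto x$ and $z\mapsto z-x$ are nonexpansive. We also use the following classical facts.

\begin{lem}[see~\cite{Bhatia}]\label{lem:tools}
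Let $H,M,M'$ be positive semidefinite.
\begin{enumerate}
\item[(a)] $(Y,N)\in\K(H)$ if and only if $N\succeq0$ and $Y=2N^{1/2}\Gamma H^{1/2}$ for some $\Gamma$ with $\|\Gamma\|_2\le1$.
\item[(b)] The function $M\mapsto\tr M^{2/3}$ is nondecreasing for the order $\preceq$, and it is subadditive (Rotfel'd's inequality). Its value does not decrease when the off-diagonal blocks of $M$ are set to zero.
\item[(c)] $\|M^{1/3}-M'^{1/3}\|_2\le\|M-M'\|_2^{1/3}$.
\end{enumerate}
\end{lem}

\section{A cube-root formula}\label{sec:formula}

For $H\succeq0$ and $F\in\R^{(n-r)\times r}$, define
\[
 \varphi_H(F)=\tr\big((FHF^\top)^{2/3}\big)=\|FH^{1/2}\|_{S_{4/3}}^{4/3},
\]
where $\|\cdot\|_{S_p}$ is the Schatten $p$-norm. H\"older's inequality with $\frac34=\frac12+\frac14$ gives
\begin{equation}\label{eq:holder}
 \varphi_H(F)\le\|F\|^{4/3}\|H\|^{2/3}.
\end{equation}

\begin{lem}\label{lem:conj}
For all $F$ and all $(Y,N)\in\K(H)$,
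\[
 2\ip FY-\|N\|^2\le3\varphi_H(F).
\]
The pair $N=(FHF^\top)^{1/3}$, $Y=2N^\dagger FH$ belongs to $\K(H)$, satisfies $\ip FY=2\|N\|^2$, and gives equality.
\end{lem}
\begin{proof}
Lemma~\ref{lem:tools}(a), H\"older's inequality and the arithmetic--geometric mean inequality give
\[
 2\ip FY\le4\|N^{1/2}FH^{1/2}\|_{S_1}\le4\|N\|^{1/2}\varphi_H(F)^{3/4}\le\|N\|^2+3\varphi_H(F).
\]
The stated pair equals $(2TH,THT^\top)$ with $T=N^\dagger F$. It satisfies $\ip FY=2\tr(N^\dagger N^3)=2\|N\|^2$ and $\|N\|^2=\varphi_H(F)$.
\end{proof}

The next lemma gives optimality conditions. We allow a general target $(Z,N_0)$, since this is needed later.

\begin{lem}\label{lem:cert}
Let $H\succeq0$, let $N_0$ be symmetric, and let $z=(Z,N_0)$.
\begin{enumerate}
\item[(a)] The projection $(Y,N)$ of $z$ onto $\K(H)$ satisfies $(N-N_0)Y=2(Z-Y)H$.
\item[(b)] Suppose that a matrix $T$ satisfies
\[
 R:=THT^\top-N_0\succeq0,\qquad RT+2TH=Z.
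\]
Then $x=(2TH,THT^\top)$ is the projection of $z$ onto $\K(H)$. For every $H'\succeq0$, the projection $x'$ of $z$ onto $\K(H')$ satisfies
\[
 \|x-x'\|\le(2+\|T\|_2^2)\,\|H-H'\|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) A congruence with $\left(\begin{smallmatrix}I&0\\ tK&I\end{smallmatrix}\right)$ shows that
\[
 \big(Y+2tKH,\ N+\tfrac t2(KY^\top+YK^\top)+t^2KHK^\top\big)\in\K(H)
\]
for all $K$ and all real $t$. The derivative at $t=0$ of the squared distance to $z$ is $\ip{4(Y-Z)H+2(N-N_0)Y}{K}$, and it must vanish.

(b) Let $\tilde x=(2TH',TH'T^\top)\in\K(H')$. For $w=(Y,N)\in\K(H')$, a congruence with $(-T\ \ I)$ gives
\[
 TH'T^\top-\tfrac12(TY^\top+YT^\top)+N\succeq0,
\]
and the left-hand side is zero for $w=\tilde x$. Take the inner product with $R$. Since $x-z=(-RT,R)$, we obtain $\ip{x-z}{w-\tilde x}\ge0$. For $H'=H$ this is the first claim. In general, take $w=x'$ and add $\ip{x'-z}{\tilde x-x'}\ge0$ to get $\ip{x-x'}{x'-\tilde x}\ge0$. Therefore
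\[
 \|x-x'\|^2\le\|x-\tilde x\|^2\le(4\|T\|_2^2+\|T\|_2^4)\|H-H'\|^2.\qedhere
\]
\end{proof}

We can now describe $\Phi(C)$ through a dual problem, in the manner of Moreau's decomposition~\cite{Moreau}. The dual objective is continuous in $H$ and involves no inverse.

\begin{thm}\label{thm:formula}
Let $(Y,N)$ be the projection of $(Z,0)$ onto $\K(H)$, and let $p(H,Z)=\|Y-Z\|^2+\|N\|^2$. Then $F=Z-Y$ is the unique minimizer of
\[
 g_H(F)=\|F-Z\|^2+3\varphi_H(F),
\]
and
\[
 N=(FHF^\top)^{1/3},\qquad p(H,Z)=\|Z\|^2-\min g_H .
\]
Moreover $\|F\|\le\|Z\|$, $Y=2N^\dagger FH$ and $\ran(N)=\ran(ZH)$.
\end{thm}
\begin{proof}
By \eqref{eq:proj}, every $(Y',N')\in\K(H)$ satisfies
\[
 2\ip F{Y'}-\|N'\|^2\le2\ip FY-\|N\|^2-\|N'-N\|^2 .
\]
Take for $(Y',N')$ the maximizing pair of Lemma~\ref{lem:conj}. It follows that $N=(FHF^\top)^{1/3}$ and that $2\ip FY-\|N\|^2=3\varphi_H(F)$. For an arbitrary $F'$, expanding the squares gives
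\[
 p(H,Z)+g_H(F')-\|Z\|^2=\|F'-F\|^2+\big[3\varphi_H(F')-2\ip{F'}Y+\|N\|^2\big].
\]
The bracket is nonnegative and vanishes at $F'=F$. This proves the claims about $g_H$.

Since $(0,0)\in\K(H)$, we have $\|F\|^2\le p(H,Z)\le\|Z\|^2$. Lemma~\ref{lem:cert}(a) gives $NY=2FH$, and Lemma~\ref{lem:tools}(a) gives $\ran(Y)\subseteq\ran(N)$. Hence $Y=2N^\dagger FH$.

Let $\Pi$ be the orthogonal projector onto $\ran(ZH)^\perp$. Then $\ip{\Pi Y}Z=0$, so the pair $((I-\Pi)Y,(I-\Pi)N(I-\Pi))\in\K(H)$ is at least as close to $(Z,0)$ as $(Y,N)$ is. By uniqueness $\Pi N=0$, that is, $\ran(N)\subseteq\ran(ZH)$. The opposite inclusion follows from $ZH=\frac12NY+YH$.
\end{proof}

\begin{exa}\label{ex:scalar}
Let $X=(1,0)^\top$ and $B_\lambda=(\lambda,1)^\top$, where $\lambda=1/(\tau^3+2\tau)$ and $\tau>0$. Lemma~\ref{lem:cert}(b) with $T=\tau$ and $N_0=0$ gives
\[
 A_\star(X,B_\lambda)=\begin{pmatrix}\lambda&-\frac{\tau^2}{\tau^2+2}\\[2pt] 1&\frac{\tau}{\tau^2+2}\end{pmatrix},
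 \qquad\text{while}\qquad
 A_\star(X,B_0)=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
As $\lambda\to0$, the last entry is asymptotic to $\lambda^{1/3}$. A change of $10^{-15}$ in $B$ thus moves the solution by about $10^{-5}$, although the only nonzero singular value of $X$ is $1$.
\end{exa}

\section{Global perturbation bounds}\label{sec:global}

We now show that Example~\ref{ex:scalar} is the worst case in every dimension, up to an absolute constant.

\subsection{Perturbing the block column}

\begin{thm}\label{thm:column}
For all admissible $C$ and $C'$,
\[
 \|\Phi(C)-\Phi(C')\|\le\sqrt6\,\|Z\|^{2/3}\|H-H'\|^{1/3}+\sqrt2\,\|C-C'\|.
\]
\end{thm}
\begin{proof}
We first keep $Z$ fixed and write $p(H)=p(H,Z)$. Suppose that $0\preceq H_0\preceq H+D$ with $D\succeq0$, and let $F$ minimize $g_H$. By Lemma~\ref{lem:tools}(b), $g_{H_0}(F)\le g_H(F)+3\varphi_D(F)$. Theorem~\ref{thm:formula} and \eqref{eq:holder} then give
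\begin{equation}\label{eq:value}
 p(H)-p(H_0)\le3\|Z\|^{4/3}\|D\|^{2/3}.
\end{equation}

Let $x$ and $x'$ be the projections of $(Z,0)$ onto $\K(H)$ and $\K(H')$, and set $H_0=\frac12(H+H')$. Since $\frac12(x+x')\in\K(H_0)$, the parallelogram law yields
\[
 \|x-x'\|^2\le2\big(p(H)-p(H_0)\big)+2\big(p(H')-p(H_0)\big).
\]
Split $H'-H=D_+-D_-$ into its positive and negative parts. Then $H_0\preceq H+\frac12D_+$ and $H_0\preceq H'+\frac12D_-$. Applying \eqref{eq:value} twice,
\[
 \|x-x'\|^2\le6\cdot2^{-2/3}\|Z\|^{4/3}\big(\|D_+\|^{2/3}+\|D_-\|^{2/3}\big)\le6\|Z\|^{4/3}\|H-H'\|^{2/3}.
\]
The last step uses $\|D_+\|^2+\|D_-\|^2=\|H-H'\|^2$ and the concavity of the cube root.

It remains to replace $Z$ by $Z'$, with the set $\K(H')$ fixed, and $C$ by $C'$ in the first block column of \eqref{eq:Phi}. By nonexpansiveness, $(Y-Z,N)$ moves by at most $\|Z-Z'\|$. This step therefore changes the matrix by at most $\sqrt2\|C-C'\|$.
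\end{proof}

The proof relies on the exponent $2/3$ in \eqref{eq:value}, which comes from the zero block in the target $(Z,0)$. For other targets the conclusion can fail, so it cannot follow from the continuity of the solution set alone.

\begin{exa}\label{ex:quarter}
Let $n=3$, $X=\binom{I_2}{0}$ and $B=\binom HZ$ with $H\succeq0$. The solution of \eqref{NP} closest to $I_3$ has the form \eqref{eq:Phi}, where $(Y,N)$ is now the projection of $(Z,1)$ onto $\K(H)$. For $0<t<1$, set $a=(3/4+2t^2)^{1/2}$ and
\[
 Z=\big(2a(1+t^2),\ 2t\big),\qquad H=\diag(t^4,t^2),\qquad H'=\diag(0,t^2).
\]
For $H$, Lemma~\ref{lem:cert}(b) applies with $T=(a/t^2,\,1/(2t))$ and $R=2t^2$, and gives $Y=(2at^2,\,t)$. For $H'$, the first entry of $Y'$ must vanish, so the feasible pair $Y'=(0,\,2t)$, $N'=1$ is the projection. The data are bounded and differ by $t^4$, while the solutions differ by at least $t$. Hence no exponent above $1/4$ holds uniformly on bounded sets for this choice of solution.
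\end{exa}

\subsection{Perturbing the data}

Let $X$ and $X'$ both have rank $r$. Let $\sigma>0$ be a lower bound for their nonzero singular values, let $\beta>0$ be an upper bound for $\|B\|$ and $\|B'\|$, and set
\[
 \varepsilon=\frac{\|X-X'\|_2}{\sigma}+\frac{\|B-B'\|}{\beta}.
\]
We take $U$, $X_1$ and $C$ from Theorem~\ref{thm:GS} for the data $(X,B)$. To compare the two problems, we align the ranges of $X$ and $X'$ by the direct rotation of Davis and Kahan~\cite{DK}.

\begin{lem}\label{lem:rotate}
There is an orthogonal $Q$ with $\ran(QX')=\ran(X)$ and $\|Q-I\|_2\le\sqrt2\,\varepsilon$ for which the following holds. If $C'$ is the column that Theorem~\ref{thm:GS} associates with $(QX',QB')$ and the same $U$, then
\[
 QA_\star(X',B')Q^\top=U\Phi(C')U^\top,\qquad \|C\|,\|C'\|\le\frac\beta\sigma,\qquad\|C-C'\|\le7\,\frac\beta\sigma\,\varepsilon .
\]
\end{lem}
\begin{proof}
Let $\delta=\|X-X'\|_2$ and $P=XX^\dagger$. Choose orthonormal bases $(u_i)$ of $\ran(X)$ and $(u_i')$ of $\ran(X')$ with $u_i^\top u_j'=0$ for $i\ne j$ and $u_i^\top u_i'=\cos\alpha_i$, where $\alpha_i\in[0,\pi/2]$. The spaces spanned by the pairs $u_i,u_i'$ are mutually orthogonal. Let $Q$ rotate $u_i'$ onto $u_i$ in each of them, and let it be the identity on their orthogonal complement. Since $2\sin(\alpha_i/2)\le\sqrt2\sin\alpha_i$,
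\[
 \|Q-I\|_2\le\sqrt2\,\|(I-P)X'X'^\dagger\|_2,\qquad \|(Q-I)X'\|_2\le\sqrt2\,\|(I-P)X'\|_2 .
\]
As $(I-P)X'=(I-P)(X'-X)$, these are at most $\sqrt2\delta/\sigma$ and $\sqrt2\delta$, respectively. Thus $X_1'=U_1^\top QX'$ satisfies
\begin{equation}\label{eq:aligned}
 \|X_1'-X_1\|_2\le(1+\sqrt2)\delta,\qquad\text{and}\qquad \|QB'-B\|\le\|B'-B\|+\sqrt2\,\beta\delta/\sigma .
\end{equation}
The formula for $A_\star(X',B')$ holds because orthogonal similarity preserves $\NN$ and the norm.

The matrix $CX_1$ is the projection of $U^\top B$ onto a convex cone. So both $CX_1$ and the residual $E=CX_1-U^\top B$ have norm at most $\beta$, and $\|C\|\le\beta/\sigma$. The same holds for $C'$, whose residual we denote by $E'$. With $\Delta=C'-C$, optimality gives $\ip E{\Delta X_1}\ge0\ge\ip{E'}{\Delta X_1'}$. Substituting
\[
 E'=\Delta X_1'+E+C(X_1'-X_1)-U^\top(QB'-B),
\]
we find
\[
 \|\Delta X_1'\|^2\le\beta\|\Delta\|\,\|X_1'-X_1\|_2+\Big(\frac\beta\sigma\|X_1'-X_1\|_2+\|QB'-B\|\Big)\|\Delta X_1'\| .
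\]
Since $\sigma\|\Delta\|\le\|\Delta X_1'\|$, this and \eqref{eq:aligned} give $\sigma\|\Delta\|\le(2+3\sqrt2)\beta\delta/\sigma+\|B'-B\|\le7\beta\varepsilon$.
\end{proof}

\begin{thm}\label{thm:data}
With the notation above,
\[
 \|A_\star(X,B)-A_\star(X',B')\|\le8\,\frac\beta\sigma\,\varepsilon^{1/3}.
\]
No larger exponent is possible, whatever the constant.
\end{thm}
\begin{proof}
Both solutions have norm at most $\sqrt2\beta/\sigma$, so the bound holds when $\varepsilon^{1/3}\ge2/5$. Assume $\varepsilon^{1/3}<2/5$. Conjugation by $Q$ moves $A_\star(X',B')$ by at most $2\|Q-I\|_2\cdot\sqrt2\beta/\sigma\le4\varepsilon\beta/\sigma$. By Theorem~\ref{thm:column} and Lemma~\ref{lem:rotate}, the distance between the solutions is at most
\[
 \frac\beta\sigma\big(\sqrt6\,(7\varepsilon)^{1/3}+7\sqrt2\,\varepsilon+4\varepsilon\big)
 \le\frac\beta\sigma\big(5+14\varepsilon^{2/3}\big)\varepsilon^{1/3}\le8\,\frac\beta\sigma\,\varepsilon^{1/3}.
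\]
The exponent is optimal by Example~\ref{ex:scalar}.
\end{proof}

\begin{rem}
Noise usually raises the rank of $X$, and~\cite{GSi} proposes to discard the small singular values before solving \eqref{NP}. Theorem~\ref{thm:data} bounds the error of this procedure. Suppose that the noise in $X$ has spectral norm $\delta\le\sigma_r(X)/2$, and let $X'$ be the rank-$r$ truncated SVD of the noisy matrix. Then $\|X'-X\|_2\le2\delta$, and the theorem applies with $\sigma=\sigma_r(X)/2$.
\end{rem}

\section{Local behaviour}\label{sec:local}

In this section the unperturbed data are fixed, and the constants in $O(\cdot)$ may depend on them. We write $\Pi$ for the orthogonal projector onto $\ran(ZH)^\perp$, and
\[
 Z_\perp=\Pi Z,\qquad\text{so that}\qquad Z_\perp H=0 .
\]

\subsection{The leading term}

The term of order $1/3$ has a closed form. It yields a H\"older condition number, analogous to that of a defective eigenvalue~\cite{MBO}.

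\begin{thm}\label{thm:expansion}
Fix an admissible $C$. For admissible $C'$ with $\delta=\|C'-C\|\to0$,
\[
 \Phi(C')=\Phi(C)+\begin{pmatrix}0&0\\0&(Z_\perp H'Z_\perp^\top)^{1/3}\end{pmatrix}+O(\delta^{1/2}).
\]
Consequently,
\[
 \limsup_{C'\to C}\frac{\|\Phi(C')-\Phi(C)\|}{\|C'-C\|^{1/3}}=\|Z_\perp\|^{2/3}.
\]
\end{thm}
\begin{proof}
Replacing $Z'$ by $Z$ changes $\Phi(C')$ by $O(\delta)$, so we assume $Z'=Z$. Let $Y,N,F$ be as in Theorem~\ref{thm:formula} for $(H,Z)$. Then $\Pi Y=0$, $\Pi N=0$ and $\Pi F=Z_\perp$. Set $N_1=(Z_\perp H'Z_\perp^\top)^{1/3}$. We construct a point of $\K(H')$ and use the dual problem to show that it is nearly optimal.

\emph{The construction.} Choose an orthonormal basis of $\R^r$ in which $H=\diag(\Lambda,0)$ with $\Lambda\succ0$, and partition $H'$ accordingly; empty blocks are allowed. For small $\delta$ we have $H'_{11}\succ0$ and $H'=GHG^\top+S$, where
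\[
 G=\begin{pmatrix}(H'_{11})^{1/2}\Lambda^{-1/2}&0\\ H'_{21}(H'_{11})^{-1/2}\Lambda^{-1/2}&I\end{pmatrix},\qquad
 S=\begin{pmatrix}0&0\\0&H'_{22}-H'_{21}(H'_{11})^{-1}H'_{12}\end{pmatrix}\succeq0 .
\]
Note that $G=I+O(\delta)$ and $S=O(\delta)$. Define
\[
 N_2=(Z_\perp SZ_\perp^\top)^{1/3},\qquad Y_2=2N_2^\dagger Z_\perp S.
\]
By Lemma~\ref{lem:conj}, $(Y_2,N_2)\in\K(S)$ and $\ip{Z_\perp}{Y_2}=2\|N_2\|^2$. We have $N_2=O(\delta^{1/3})$, and hence $Y_2=O(\delta^{2/3})$ by Lemma~\ref{lem:tools}(a). Since $Z_\perp H=0$,
\[
 N_1^3-N_2^3=Z_\perp(G-I)H(G-I)^\top Z_\perp^\top=O(\delta^2).
\]
Lemma~\ref{lem:tools}(c) gives $N_1-N_2=O(\delta^{2/3})$, and so $\|N_1\|^2=\|N_2\|^2+O(\delta)$.

Since $(YG^\top,N)\in\K(GHG^\top)$, the point $\tilde x=(YG^\top+Y_2,\,N+N_2)$ lies in $\K(H')$. The ranges of $Y_2$ and $N_2$ lie in that of $\Pi$, so
\begin{align}
 \|\tilde x-(Z,0)\|^2&=\|YG^\top-Z\|^2+\|N\|^2+\|Y_2\|^2-2\ip{Z_\perp}{Y_2}+\|N_2\|^2\notag\\
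 &=p(H,Z)-3\|N_1\|^2+O(\delta).\label{eq:upper}
\end{align}

\emph{The dual bound.} Partition $FH'F^\top$ according to $\ran(N)\oplus\ran(\Pi)$. The first diagonal block is $N^3+O(\delta)$, and $N$ is positive definite on that subspace. The second is $N_1^3$. Lemma~\ref{lem:tools}(b) gives $\varphi_{H'}(F)\le\varphi_H(F)+\|N_1\|^2+O(\delta)$. Therefore
\begin{equation}\label{eq:lower}
 p(H',Z)\ge\|Z\|^2-g_{H'}(F)\ge p(H,Z)-3\|N_1\|^2-O(\delta).
\end{equation}
By \eqref{eq:proj}, \eqref{eq:upper} and \eqref{eq:lower}, the projection of $(Z,0)$ onto $\K(H')$ is within $O(\delta^{1/2})$ of $\tilde x=(Y,N+N_1)+O(\delta^{2/3})$. This proves the expansion.

\emph{The condition number.} Let $D_+$ be the positive part of $H'-H$. Then $N_1^3\preceq Z_\perp D_+Z_\perp^\top$, and \eqref{eq:holder} gives $\|N_1\|\le\|Z_\perp\|^{2/3}\delta^{1/3}$. If $Z_\perp\ne0$, equality holds for $A_{11}'=A_{11}+t(Z_\perp^\top Z_\perp)^{1/2}$ with $t>0$, because then $\delta=t\|Z_\perp\|$ and $N_1=t^{1/3}(Z_\perp Z_\perp^\top)^{1/2}$.
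\end{proof}

\subsection{The two possible exponents}

Theorem~\ref{thm:expansion} allows any admissible change of $C$, such as the error left by an iterative solver. A change of the data produces only some of these, and the residual determines which. The dual cone of the admissible columns consists of the matrices $\binom\Omega0$ with $\Omega=\Omega^\top\succeq0$. Hence an admissible $C$ is the minimizer in Theorem~\ref{thm:GS} if and only if
\begin{equation}\label{eq:kkt}
 (CX_1-U^\top B)X_1^\top=\begin{pmatrix}\Omega\\0\end{pmatrix},\qquad\Omega=\Omega^\top\succeq0,\qquad\Omega H=0 .
\end{equation}
In particular $\ran(H)\subseteq\ker(\Omega)$, and so $\ran(ZH)\subseteq Z\ker(\Omega)$.

\begin{thm}\label{thm:dichotomy}
Fix $X$ and $B$, and let $\Omega$ be given by \eqref{eq:kkt}.
\begin{enumerate}
\item If $Z\ker(\Omega)=\ran(ZH)$, then, as $(X',B')\to(X,B)$ with $\rank(X')=r$,
\[
 \|A_\star(X',B')-A_\star(X,B)\|=O\big(\|X'-X\|+\|B'-B\|\big).
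\]
\item Otherwise, there is $w\in\ker(\Omega)$ with $Z_\perp w\ne0$. For $B_t=B+tU_1ww^\top X_1$ and $t\downarrow0$,
\[
 \|A_\star(X,B_t)-A_\star(X,B)\|=\|Z_\perp w\|^{2/3}\,t^{1/3}+O(t^{1/2}).
\]
\end{enumerate}
\end{thm}
\begin{proof}
1. Let $\delta=\|X'-X\|+\|B'-B\|$. Apply Lemma~\ref{lem:rotate} with $\sigma=\sigma_r(X)/2$ and $\beta=\|B\|+1$. It gives $C'=C+O(\delta)$, and it suffices to prove that $\Phi(C')=\Phi(C)+O(\delta)$. By \eqref{eq:aligned}, the multiplier in \eqref{eq:kkt} for $(QX',QB')$ is $\Omega'=\Omega+O(\delta)$.

Let $L$ be the invariant subspace of $\Omega'$ for its $\dim\ker(\Omega)$ smallest eigenvalues. The other eigenvalues stay bounded away from zero. Hence $L\supseteq\ker(\Omega')\supseteq\ran(H')$, and the angles between $L$ and $\ker(\Omega)$ are $O(\delta)$. Choose an orthogonal $G=I+O(\delta)$ that maps $\ker(\Omega)$ onto $L$. Then
\[
 H''=G^\top H'G=H+O(\delta),\qquad\ran(H'')\subseteq\ker(\Omega).
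\]
The isometry $(Y,N)\mapsto(YG,N)$ maps $\K(H')$ onto $\K(H'')$, and $Z'G=Z+O(\delta)$. So it suffices to show that the projections of $(Z,0)$ onto $\K(H)$ and $\K(H'')$ differ by $O(\delta)$.

Let $P_0$ be the orthogonal projector onto $\ker(\Omega)$. Every pair in either set has $Y=YP_0$, so neither projection changes if $Z$ is replaced by $ZP_0$. Let $Y,N,F$ be as in Theorem~\ref{thm:formula} for $(H,ZP_0)$. The hypothesis gives $\ran(ZP_0)=\ran(ZH)=\ran(N)$, and hence $\ran(F)\subseteq\ran(N)$. Thus $T=N^\dagger F$ satisfies
\[
 THT^\top=N,\qquad NT+2TH=F+Y=ZP_0 .
\]
Lemma~\ref{lem:cert}(b) with $N_0=0$ gives the required bound.

2. The column $C_t=C+t\binom{ww^\top}{0}$ is admissible, and its residual for $B_t$ equals that of $C$ for $B$. Since $\Omega(H+tww^\top)=0$, it satisfies \eqref{eq:kkt} and is optimal. The claim follows from Theorem~\ref{thm:expansion}.
\end{proof}

\begin{rem}
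For fixed $X$, the second case occurs only on a null set of matrices $B$. Indeed, $w$ can be chosen in $\ker(H)$, since $Z_\perp$ and $\Omega$ vanish on $\ran(H)$. Then $w^\top H(B_t)w$ equals $t\|w\|^4$ for $t\ge0$ and is nonnegative for $t<0$. So the Lipschitz map $B\mapsto H(B)$ is not differentiable at $B$, and Rademacher's theorem applies.

This null set nevertheless contains natural data. For exact measurements, $B=A_0X$ with $A_0\in\NN$, we have $\Omega=0$, and the exponent is $1/3$ precisely when $\rank(ZH)<\rank(Z)$. This holds whenever $H$ is singular and $Z$ has full column rank. It also holds whenever $A_0$ is skew-symmetric and does not leave $\ran(X)$ invariant.
\end{rem}

\section{Stable solutions of nearly minimum norm}\label{sec:stable}

One may give up exact minimality of the norm in exchange for stability. The choice $(Y,N)=(0,0)$ in \eqref{eq:Phi} is linear in $C$, but makes no attempt to reduce the norm. The Cardano approximation of~\cite{GSi} takes
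\[
 Y=\alpha ZHH^\dagger,\qquad N=\tfrac14\alpha^2ZH^\dagger Z^\top,
\]
with the scalar $\alpha$ that minimizes the norm. This approximation is discontinuous. To see this, let $Z=(1,1)$ and $H=\diag(1,\lambda)$. For $\lambda=0$, $\alpha$ is the real root of $\alpha^3+8\alpha-8=0$, about $0.91$. For $\lambda>0$, comparison with $\alpha=0$ gives $\frac14\alpha^2(1+1/\lambda)\le\sqrt2$, so $\alpha\to0$ as $\lambda\downarrow0$. The first entry of $Y$ therefore jumps at $\lambda=0$.

We call a map $\Psi$ a \emph{$\theta$-minimal rule} if it assigns to each admissible $C$ a completion with
\[
 \|\Psi(C)\|^2\le(1+\theta)\|\Phi(C)\|^2 .
\]
Every such rule yields exact solutions $U\Psi(C)U^\top$ of \eqref{NP}. A stable one is obtained by shifting the target of the projection. For $0<\theta\le1$, set
\[
 W=\frac{\sqrt\theta}4\left(\frac{\|Z\|}{\sqrt r}\,I+\frac{ZZ^\top}{\|Z\|}\right),
\]
with $W=0$ if $Z=0$. Let $\Phi_\theta(C)$ be the matrix \eqref{eq:Phi} built from the projection $x_\theta=(Y_\theta,N_\theta)$ of $(Z,-W)$ onto $\K(H)$.

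\begin{thm}\label{thm:tradeoff}
Let $1\le r<n$ and $0<\theta\le1$.
\begin{enumerate}
\item The map $\Phi_\theta$ is a $\theta$-minimal rule with Lipschitz constant at most $10\sqrt r/\theta$. The symmetric part of $\Phi_\theta(C)$ has the least possible rank, namely $\rank(H)$.
\item Every $\theta$-minimal rule has Lipschitz constant at least $1/(1024\,\theta)$.
\end{enumerate}
\end{thm}
\begin{proof}
1. If $Z=0$, then $x_\theta=0$ for every $H$, and $\Phi_\theta(C)=\Phi(C)$. So let $Z\ne0$.

\emph{The norm.} Let $(Y,N)$ be the pair that defines $\Phi(C)$, and let $e=\|\Phi_\theta(C)\|^2-\|\Phi(C)\|^2$. By \eqref{eq:proj}, $\|N-N_\theta\|^2\le e$. The optimality of $x_\theta$ gives $e\le2\ip W{N-N_\theta}$. Since $N_\theta\succeq0$ and $\rank(N)\le r$,
\[
 \tr(N-N_\theta)\le\ip{NN^\dagger}{N-N_\theta}\le\sqrt r\,\|N-N_\theta\|.
\]
Hence $e\le\sqrt\theta\,\|Z\|\,\|N-N_\theta\|\le\sqrt{\theta e}\,\|Z\|$, and so $e\le\theta\|Z\|^2\le\theta\|\Phi(C)\|^2$.

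\emph{The rank.} Set $R=N_\theta+W\succ0$ and $T=R^{-1}(Z-Y_\theta)$. Lemma~\ref{lem:cert}(a) gives $Y_\theta=2TH$, so $RT+2TH=Z$. Feasibility implies $N_\theta\succeq THT^\top$. Equality holds, since otherwise $(Y_\theta,THT^\top)$ would be closer to $(Z,-W)$. The symmetric part of $\Phi_\theta(C)$ is therefore $\binom IT H\binom IT^\top$, which has the same rank as its block $H$.

\emph{Dependence on $H$.} Let $s=\|T\|_2$, and let $u,v$ be unit vectors with $Tv=su$ and $T^\top u=sv$. Then
\[
 \|Z^\top u\|\ge u^\top Zv=s\,(u^\top Ru+2v^\top Hv)\ge s\,u^\top Wu .
\]
Here $u^\top Wu$ is positive, and it is at least $\frac12\sqrt\theta\,r^{-1/4}\|Z^\top u\|$ by the arithmetic--geometric mean inequality. Thus $s^2\le4\sqrt r/\theta$. By Lemma~\ref{lem:cert}(b), $x_\theta$ is Lipschitz in $H$ with constant $2+4\sqrt r/\theta$.

\emph{Dependence on $Z$.} Fix $H$, and let $\Delta$ denote differences for two values of $Z$. From \eqref{eq:proj},
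\[
 \|\Delta x_\theta\|^2\le\ip{\Delta Z}{\Delta Y_\theta}-\ip{\Delta W}{\Delta N_\theta}.
\]
The map $Z\mapsto ZZ^\top/\|Z\|$ has Lipschitz constant at most $3$. Also $|\tr\Delta N_\theta|\le\sqrt{2r}\,\|\Delta N_\theta\|$, because $\rank(\Delta N_\theta)\le2r$. Hence $\|\Delta x_\theta\|\le\big(1+\frac14(\sqrt2+3)\big)\|\Delta Z\|$.

The remaining part of \eqref{eq:Phi} is linear in $C$, with norm $\sqrt2$. The three constants add up to at most $6+4\sqrt r/\theta\le10\sqrt r/\theta$.

2. Every rule $\Psi$ has Lipschitz constant at least $1$, so we may assume $\theta\le1/512$. Let $\tau=1/(16\sqrt\theta)\ge\sqrt2$ and $\lambda=1/(\tau^3+2\tau)$. Let $C_\lambda$ have the blocks $A_{11}=\lambda e_1e_1^\top$ and $Z=e_1e_1^\top$, with first coordinate vectors of the appropriate sizes, and let $C_0$ have $A_{11}=0$ and the same $Z$. As in Example~\ref{ex:scalar}, Lemma~\ref{lem:cert}(b) with $T=\tau Z$ gives
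\[
 \|\Phi(C_\lambda)-\Phi(C_0)\|\ge\frac\tau{\tau^2+2}\ge\frac1{2\tau}.
\]
The matrix $\Phi(C)$ is the projection of $0$ onto the set of completions of $C$. So \eqref{eq:proj} gives $\|\Psi(C)-\Phi(C)\|\le\sqrt\theta\,\|\Phi(C)\|\le2\sqrt\theta$ for both columns. Therefore
\[
 \frac{\|\Psi(C_\lambda)-\Psi(C_0)\|}{\|C_\lambda-C_0\|}\ge\tau^3\Big(\frac1{2\tau}-4\sqrt\theta\Big)=\frac{\tau^2}4=\frac1{1024\,\theta}.\qedhere
\]
\end{proof}

\section{Conclusion}

The minimum-norm solution of the NSPSDP problem is H\"older continuous with the optimal exponent $1/3$, uniformly in the dimensions (Theorem~\ref{thm:data}). In the worst case it keeps only a third of the correct digits of the data. Theorem~\ref{thm:dichotomy} identifies the data at which this loss occurs, and shows that the error is linear at all others. A shift of the projection restores Lipschitz continuity while keeping an optimal residual and a symmetric part of minimum rank, and the dependence on the tolerance $\theta$ is optimal (Theorem~\ref{thm:tradeoff}).

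We have not determined two constants. The best coefficient of the cube-root term in Theorem~\ref{thm:column} lies between $1$ and $\sqrt6$, and we do not know whether the factor $\sqrt r$ in Theorem~\ref{thm:tradeoff} can be removed.

\end{document}
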